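\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usetikzlibrary{arrows.meta}
\usepackage[authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\MSE}{\mathrm{MSE}_n}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}

\title{A kurtosis threshold for pruning finite sample-optimal\\ adjustment sets in linear causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear Gaussian causal models, graphical rules can discard many adjustment sets, including every set that contains an instrument, without losing the smallest mean squared error of the least squares estimator. We determine how far the Gaussian assumption can be relaxed. We consider $n$ observations of $d$ variables, with pre-treatment covariates and independent errors whose standardized densities and twelfth moments are bounded. Let $\mu$ be the infimum of the error kurtoses. Up to a factor $1+O\{(d/n)^{1/2}\}$, the rules lose nothing when $\mu\ge2$, and when $\mu<2$ their worst-case loss is the factor $\{(\mu-1)(3-\mu)\}^{-1/2}$. The lower bound comes from a graph with three covariates, in which adjusting for an instrument beats every set that omits it. Enlarging the search space by a factor of at most two removes the loss to the same order, and this factor cannot be reduced. With binary confounders, which lie outside the class above, the worst-case loss grows at least as fast as $n^{1/2}$.
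\end{abstract}

\section{Introduction}

\begin{figure}[h]
\centering
\begin{minipage}{0.42\textwidth}
\centering
\begin{tikzpicture}[font=\small,v/.style={circle,draw,inner sep=0pt,minimum size=6.5mm},e/.style={-{Latex[length=2mm]}}]
\node[v] (I) at (-1.6,0) {$I$};
\node[v] (A) at (0,0) {$A$};
\node[v] (Y) at (2.8,0) {$Y$};
\node[v] (U1) at (1.4,1.2) {$U_1$};
\node[v] (U2) at (1.4,-1.2) {$U_2$};
\draw[e] (I)--(A) node[midway,above]{$\theta$};
\draw[e,blue] (A)--(Y) node[midway,above,black]{$\tau$};
\draw[e] (U1)--(A) node[midway,above left]{$2^{-1/2}$};
\draw[e] (U1)--(Y) node[midway,above right]{$2^{-1/2}$};
\draw[e] (U2)--(A) node[midway,below left]{$-2^{-1/2}$};
\draw[e] (U2)--(Y) node[midway,below right]{$2^{-1/2}$};
\end{tikzpicture}
\end{minipage}
\begin{minipage}{0.54\textwidth}
\centering\small
\begin{tabular}{lcc}
\toprule
Adjustment set & Kurtosis $3$ & Kurtosis $1.2$\\
\midrule
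$\{I\}$ & $1.050$ & $\mathbf{0.150}$\\
$\emptyset$ & $0.875$ & $0.250$\\
$O=\{U_1,U_2\}$ & $\mathbf{0.250}$ & $0.250$\\
Any other set & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{minipage}
\caption{A model in which the instrument $I$ is the best adjustment set. The covariates have variance one, $\theta^2=0.2$, and the outcome error has variance $0.05$. The table gives the limit of $n$ times the mean squared error, as first $n\to\infty$ and then the variance of the treatment error tends to zero. Both columns refer to the same covariance matrix.}
\label{fig:example}
\end{figure}

A standard piece of advice in causal inference is not to adjust for instruments. In linear models, doing so inflates the variance provided by a valid adjustment set and amplifies the bias of an invalid one \citep{pearl2010,wooldridge2016,henckel2022}. \citet{rutsch2025} turned this advice into a finite-sample theorem. They search among all adjustment sets, valid or not, for one with the smallest mean squared error, and give graphical rules that shrink the search without losing the optimum. They assume that all errors are Gaussian.

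For valid sets, graphical comparisons of asymptotic variance do not need Gaussianity \citep{henckel2022}, and they have been extended to non-parametric estimators, hidden variables and other estimands \citep{rotnitzky2020,runge2021,okubo2026}. For invalid sets, \citet[Section 3.2]{henckel2022} warn that their variance formula is unavailable when the errors are not Gaussian. The regression is then misspecified and its variance has the sandwich form \citep{white1980,buja2019}. \citet{ding2017} study when bias amplification persists in non-linear models, and \citet{steiner2016} describe how the biases of two confounders can offset each other. To our knowledge, no earlier work determines for which error distributions the ordering of mean squared errors survives.

Figure~\ref{fig:example} shows that it can fail in a linear model with independent errors. The example adds an instrument to the pair of offsetting confounders in \citet[Section 3.1]{rutsch2025}. When the confounders have low kurtosis, a large contribution $U_1-U_2$ to the treatment tends to occur together with a small contribution $U_1+U_2$ to the outcome. The observations with the most leverage then have the least noise. The instrument blurs this pattern, and adjusting for it restores the pattern.

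In this paper, we determine the worst-case size of this effect over all graphs with pre-treatment covariates, all coefficients and all error variances. We assume bounded error densities and twelfth moments, and our bounds are sharp up to a factor $1+O\{(d/n)^{1/2}\}$. In this sense, the rules of \citet{rutsch2025} extend to a class of error distributions if and only if every distribution in it has kurtosis at least $2$. Below the threshold we find the exact loss, and we remove it by adding one companion to each set in the search space.

\section{Preliminaries}

\subsection{Linear causal models}

Let $\G$ be a directed acyclic graph on $d$ nodes: a treatment $A$, an outcome $Y$ and a set $\mathcal C$ of covariates. A model $\mathcal M$ on $\G$ is given by
\[
V_j=\sum_{V_l\in \mathrm{Pa}(V_j,\G)}\beta_{jl}V_l+\sigma_j\xi_j\qquad(j=1,\dots,d),
\]
with real coefficients $\beta_{jl}$, scales $\sigma_j>0$ and independent errors $\xi_j$.

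\begin{assumption}[Pre-treatment covariates]\label{as:pre}
The graph contains the edge $A\to Y$, and no covariate is a descendant of $A$.
\end{assumption}

\begin{assumption}[Error distributions]\label{as:err}
The law of each $\xi_j$ belongs to a non-empty class $\mathcal F$. Every law in $\mathcal F$ has mean zero, variance one, a density bounded by $L$ and twelfth moment at most $L$, where $L<\infty$ is fixed.
\end{assumption}

Both assumptions are in force throughout, except that Proposition~\ref{prop:coins} drops the second. The class $\mathcal F$ may consist of a single law. We write
\[
\kappa_j=E(\xi_j^4)-3,\qquad \mu=\inf_{F\in\mathcal F}E_F(\xi^4),\qquad \gamma=\max\{0,(3-\mu)/2\}.
\]
Thus $\mu=3$ in the Gaussian case. Since $\pr\{||\xi|-1|\le 1/(8L)\}\le1/2$, we have $E(\xi^2-1)^2\ge 1/(128L^2)$. Hence $\mu>1$ and $\gamma<1$, with margins that depend only on $L$.

The causal effect $\tau$ is the coefficient of $A$ in the equation for $Y$. Let $\G'$ be $\G$ without the edge $A\to Y$. Neither $A$ nor $Y$ has children in $\G'$, and replacing $Y$ by $Y^\circ=Y-\tau A$ gives a linear model on $\G'$. The symbol $\indep$ always denotes d-separation in $\G'$.

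\subsection{Adjustment sets and graphical pruning}

For $K\subseteq\mathcal C$, let $\hat\tau_K$ be the coefficient of $A$ in the least squares regression of $Y$ on an intercept, $A$ and $K$, computed from $n$ independent observations. Put $\MSE(K)=E\{(\hat\tau_K-\tau)^2\}$. The set $K$ is valid if $A\indep Y\mid K$. The asymptotically optimal valid set is $O=\mathrm{Pa}(Y,\G')$ \citep{henckel2022}.

Theorems 2--4 of \citet{rutsch2025} give the following rules, in which $Z$ ranges over all sets of other covariates.
\begin{enumerate}[(R1)]
\item Discard $K$ if it contains an \emph{irrelevant} variable $V$, meaning that $V\indep Y\mid Z$ for all $Z$. Also discard $K$ if it contains a \emph{forbidden combination} $K_0\cup\{V\}$, meaning that $V\indep Y\mid K_0\cup Z$ for all $Z$.
\item Discard $K$ if it contains a \emph{suboptimal} precision or confounding variable. We use only two properties of such a variable $V$. It is not irrelevant, and there is another covariate $V^*$ with $V\indep Y\mid \{V^*\}\cup Z$ and $V^*\indep A\mid\{V\}\cup Z$ for all $Z$.
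\item Discard $K$ if it is valid, $K\ne O$ and $|K|\ge|O|$.
\end{enumerate}
We write $\cS_0$ for the family of sets that survive. Our upper bounds cover a wider class of search spaces, built from the two kinds of d-separation in Theorem 3.4 of \citet{henckel2022}.

\begin{definition}[Pruned search space]
A \emph{move} from $K$ to $K'$ is either a \emph{deletion}, with $K'\subseteq K$ and $K\setminus K'\indep Y\mid K'$, or an \emph{addition}, with $K\subseteq K'$ and $K'\setminus K\indep A\mid K$. We write $K\leadsto K^*$ if a finite sequence of moves leads from $K$ to $K^*$. A family $\cS$ of adjustment sets is a \emph{pruned search space} if every $K\subseteq \mathcal C$ satisfies $K\leadsto K^*$ for some $K^*\in\cS$.
\end{definition}

\begin{proposition}\label{prop:rules}
The family $\cS_0$ is a pruned search space and contains $O$.
\end{proposition}

The proof is in Appendix 1.

\section{The price of graphical pruning}

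\subsection{Mean squared error without Gaussianity}

Write the residuals of the population linear regressions of $A$ and $Y^\circ$ on $K$ as $\sum_ju_j\xi_j$ and $\sum_jv_j\xi_j$. Define
\[
a(K)=\sum_ju_j^2,\qquad y(K)=\sum_jv_j^2,\qquad w_j(K)=u_jv_j,\qquad c(K)=\sum_jw_j(K).
\]
These are the two residual variances, the contribution of the $j$th error to the residual covariance, and that covariance. The asymptotic bias of $\hat\tau_K$ is $c(K)/a(K)$. Put
\begin{equation}\label{eq:R}
b_n(K)=(n+1)c(K)^2+\sum_j\kappa_jw_j(K)^2,\qquad
R_n(K)=\frac1n\left\{\frac{y(K)}{a(K)}+\frac{b_n(K)}{a(K)^2}\right\}.
\end{equation}

\begin{theorem}[Uniform approximation]\label{thm:approx}
There is a constant $C_0$, depending only on $L$, such that for every graph, every model, every $K\subseteq\mathcal C$ and every $n\ge C_0(|K|+1)$,
\[
\left|\frac{\MSE(K)}{R_n(K)}-1\right|\le C_0\left(\frac{|K|+1}{n}\right)^{1/2}.
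\]
\end{theorem}

The proofs of all theorems are in Appendix 2. The leading term is the familiar sum of squared bias and sandwich variance, up to a negligible multiple of the squared bias. What we need from Theorem~\ref{thm:approx} is that its error is relative and does not depend on the coefficients or the error variances. It therefore covers sets whose bias is comparable to their standard error.

\subsection{Kurtosis threshold}

\begin{definition}[Price of a search space]
The price of a family $\cS$ of adjustment sets in $\G$ is
\[
\Pi_n(\G,\cS)=\sup_{\mathcal M}\ \frac{\min_{K\in\cS}\MSE(K)}{\min_{K\subseteq\mathcal C}\MSE(K)},
\]
where the supremum is over all models on $\G$ with error laws in $\mathcal F$.
\end{definition}

For Gaussian errors, the results of \citet{rutsch2025} say that $\cS_0$ has price one. In general, the price is governed by
\[
\rho(\mu)=\begin{cases}1,&\mu\ge2,\\ \{(\mu-1)(3-\mu)\}^{-1/2},&1<\mu<2.\end{cases}
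\]
In the rest of this section, $n\ge Cd$ and $\varepsilon=C(d/n)^{1/2}$, for a sufficiently large constant $C$ that depends only on $L$.

\begin{theorem}[Upper bounds]\label{thm:upper}
If $K\leadsto K^*$, then in every model
\begin{enumerate}[(i)]
\item $\MSE(K^*)\le(1+\varepsilon)\rho(\mu)^2\,\MSE(K)$;
\item $\min\{\MSE(K^*),\MSE(O)\}\le(1+\varepsilon)\rho(\mu)\,\MSE(K)$.
\end{enumerate}
Hence every pruned search space that contains $O$ has price at most $(1+\varepsilon)\rho(\mu)$.
\end{theorem}

Intuitively, moves preserve $b_n$, can only decrease $y$, and can only increase $a$. A larger $a$ is beneficial in \eqref{eq:R} as long as $b_n\ge-ay/2$, and a kurtosis of $2$ is exactly what guarantees this inequality. Both constants in Theorem~\ref{thm:upper} are attained.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\mu<2$. Suppose that in $\G$ the nodes $A$ and $Y$ have two common parents $U_1,U_2$, and that $A$ has a third parent $I$. Then
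\begin{enumerate}[(i)]
\item $\displaystyle\sup_{\mathcal M}\ \min_{K\subseteq\mathcal C\setminus\{U_1,U_2,I\}}\MSE(K)/\MSE(\{I\})\ge(1-\varepsilon)\rho(\mu)^2$;
\item $\displaystyle\sup_{\mathcal M}\ \min_{K\subseteq\mathcal C\setminus\{I\}}\MSE(K)/\MSE(\{I\})\ge(1-\varepsilon)\rho(\mu)$.
\end{enumerate}
Hence every family of adjustment sets that all omit $I$ has price at least $(1-\varepsilon)\rho(\mu)$.
\end{theorem}

Part (i) describes the loss when the two confounders cannot be measured. When they can, the option of falling back on $O$ reduces the worst-case loss to its square root.

\begin{corollary}[Kurtosis threshold]\label{cor:main}
The search space $\cS_0$ of \citet{rutsch2025} satisfies
\[
(1-\varepsilon)\rho(\mu)\le\max_{\G}\Pi_n(\G,\cS_0)\le(1+\varepsilon)\rho(\mu),
\]
where the maximum is over graphs on $d\ge5$ nodes. If $d/n\to0$, the worst-case price tends to one if and only if $\mu\ge2$.
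\end{corollary}

The upper bound follows from Proposition~\ref{prop:rules} and Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} to the graph in Figure~\ref{fig:example}, padded with isolated nodes, where $I$ is irrelevant. Adding a path $I\to V^*\to Y$ makes $I$ a suboptimal confounding variable instead. So each of (R1) and (R2) incurs the full price on its own.

\subsection{Repairing the search space}

\begin{definition}[Closure]
The closure of $K\subseteq\mathcal C$ is $\cl(K)=K\cup\{V\in\mathcal C\setminus K:V\indep Y\mid K\}$.
\end{definition}

The closure adds to $K$ all of its conditional instruments at once, and it can be computed by one reachability search in $\G'$. There is no need to consider any of the intermediate sets.

\begin{theorem}[Doubled search space]\label{thm:repair}
\leavevmode
\begin{enumerate}[(i)]
\item For every $\mu$ and every pruned search space $\cS$, the family $\cS\cup\{\cl(K):K\in\cS\}$ has price at most $1+\varepsilon$.
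\item Let $\mu<2$. Let the covariates of $\G$ be $p\ge2$ common parents of $A$ and $Y$ and one further parent of $A$, with no other edges in $\G'$. Then $|\cS_0|=2^p$, whereas every family $\cS$ with $\Pi_n(\G,\cS)\to1$ as $n\to\infty$ has at least $2^{p+1}-p-1$ members.
\end{enumerate}
\end{theorem}

Thus the factor two in (i) cannot be replaced by a smaller constant.

\section{Examples}

Table~\ref{tab} evaluates the two constants. A symmetric unimodal law is a scale mixture of centred uniform laws, so its kurtosis is at least $9/5$. For such errors, the limiting price of pruning is below $1.021$. The loss is substantial for errors that are close to a balanced binary variable.

\begin{table}[h]
\centering\small
\caption{Limiting worst-case loss from pruning. The last two rows describe a fair coin plus independent Gaussian noise that accounts for the stated share of the variance.}
\label{tab}
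\begin{tabular}{lccc}
\toprule
Error law & $\mu$ & $\rho(\mu)$ & $\rho(\mu)^2$\\
\midrule
Gaussian & $3$ & $1$ & $1$\\
Symmetric triangular & $2.4$ & $1$ & $1$\\
Uniform & $1.8$ & $1.02$ & $1.04$\\
Coin with $10\%$ noise & $1.38$ & $1.27$ & $1.62$\\
Coin with $1\%$ noise & $1.04$ & $3.58$ & $12.82$\\
\bottomrule
\end{tabular}
\end{table}

A fair coin has kurtosis one and no density, so the theorems above do not apply to it. In Appendix 3 we treat it directly and show that the loss is unbounded.

\begin{proposition}[Binary confounders]\label{prop:coins}
In Figure~\ref{fig:example}, let $U_1,U_2$ be uniform on $\{-1,1\}$, let $I,\xi_A,\xi_Y$ be standard Gaussian, and take $\theta=n^{-1/4}$ and $\sigma_A=\sigma_Y=n^{-1/2}$. There is an absolute constant $\delta>0$ such that, for all sufficiently large $n$, every adjustment set $K$ with $I\notin K$ satisfies $\MSE(K)\ge\delta n^{1/2}\,\MSE(\{I\})$.
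\end{proposition}

\section{Discussion}

The pruning rules are more robust than the Gaussian formula from which they were derived. For the set $\{I\}$ in Figure~\ref{fig:example}, with small $\sigma_A$ and $\sigma_Y$, that formula is wrong in the limit by the factor $(\mu-1)/2$. It therefore needs kurtosis exactly $3$, while the rules need only kurtosis at least $2$.

The loss below the threshold requires confounding that nearly cancels. By Lemma~\ref{lem:b} and the proof of Theorem~\ref{thm:upper}, moves starting from $K$ can increase $R_n$ only if $c(K)^2<a(K)y(K)/(2n)$. Exact cancellation is not required. For each $n$, the quantity $R_n$ is continuous in the coefficients, so the suprema in Theorem~\ref{thm:lower} may be restricted to faithful models. The set of unfavourable coefficients does, however, shrink as $n$ grows.

Our results compare fixed adjustment sets and do not account for the cost of choosing among them from the data. We do not claim that the rules are exactly lossless at finite $n$ when $\mu\ge2$, and we leave open the regime in which $d$ is proportional to $n$.

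\section*{Appendix 1}

\subsection*{Definitions}

A walk in $\G'$ may repeat nodes. It is \emph{$K$-open} if its endpoints are outside $K$, every occurrence of a collider is in $K$, and every other interior occurrence is outside $K$. Two nodes outside $K$ are d-connected given $K$ if and only if a $K$-open walk joins them \citep{shachter1998}. Thus $\cl(K)$ consists of the covariates at which no $K$-open walk from $Y$ ends.

In a linear model, d-separation implies zero partial covariance. This holds for all error laws, because partial covariances depend only on second moments.

\subsection*{Proof of Proposition~\ref{prop:rules}}

A parent of $Y$ is never d-separated from $Y$, so $O\in\cS_0$. Let $D(V)$ be the length of a shortest path from $V$ to $Y$ in $\G'$ that avoids $A$, and let $D(V)=d$ if there is none.

If (R1) applies to $K$, then removing $V$ is a deletion. If (R2) applies, then passing from $K$ to $K\cup\{V^*\}$ is an addition, and then removing $V$ is a deletion. In the second case $D(V^*)<D(V)$. Indeed, $V$ is not irrelevant and $A$ blocks every path through it, so a shortest path from $V$ to $Y$ avoiding $A$ exists. This path contains $V^*$, since otherwise it would be open given $V^*$ and its own colliders.

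In both cases the sum of $D$ over the current set decreases strictly. We therefore reach a set $K$ to which neither (R1) nor (R2) applies. Either $K\in\cS_0$, or $K$ is valid. If $K$ is valid, then $O\setminus K\indep A\mid K$, since a $K$-open walk from $A$ to a parent of $Y$ extends to $Y$. Also $K\setminus O\indep Y\mid O$, since every walk from $Y$ starts with an edge from a member of $O$. Hence $K\leadsto K\cup O\leadsto O$. \qed

\subsection*{d-separation properties}

The independence of d-separated residuals underlies Proposition 3.1 of \citet{henckel2022}. We give a short proof of the form that we need.

\begin{lemma}[Disjoint supports]\label{lem:support}
Let $V\indep V'\mid K$, where $Y$ stands for $Y^\circ$. If the residuals of $V$ and $V'$ on $K$ are $\sum_jx_j\xi_j$ and $\sum_jz_j\xi_j$, then $x_jz_j=0$ for every $j$.
\end{lemma}

\begin{proof}
Change the variance of $\xi_j$ to $s>0$, and let $\langle\cdot,\cdot\rangle_s$ be the resulting covariance form on coefficient vectors. The residual vectors $x(s)$ and $z(s)$ are smooth in $s$, and $\langle x(s),z(s)\rangle_s=0$ for all $s$. Their derivatives lie in the span of the coefficient vectors of $K$, to which both residuals are orthogonal. Differentiating the identity at $s=1$ therefore leaves only the term $x_jz_j$.
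\end{proof}

\begin{lemma}[Closures]\label{lem:closure}
\leavevmode
\begin{enumerate}[(a)]
\item If $K\subseteq K'\subseteq\cl(K)$, then a walk from $Y$ is $K$-open if and only if it is $K'$-open. In particular, $\cl(K')=\cl(K)$.
\item If there is a move from $K$ to $K'$, then $a(\cl K')\le a(\cl K)$.
\item For every $K$, we have $a(O)\ge a(K)-a(\cl K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a $K$-open or $K'$-open walk from $Y$ visits $K'\setminus K$. Its segment up to the first visit is $K$-open and ends in $\cl(K)$, which is impossible. For walks that avoid $K'\setminus K$, the two notions agree.

(b) For a deletion, $\cl(K')=\cl(K)$ by (a). Consider an addition. Let $J$ be the set of nodes in $\cl(K)\setminus K$ that have a directed path to $A$ avoiding $K$, and put $K^+=K\cup J$. It suffices to show that $a(K^+)=a(\cl K)$ and that $K^+\subseteq\cl(K')$.

For the first claim, we show that $\cl(K)\setminus K^+\indep A\mid K^+$. Suppose that a $K^+$-open walk leads from $A$ to some $V\in\cl(K)\setminus K^+$. As $A$ has no children, the walk has a maximal initial segment $A\leftarrow P_1\leftarrow\dots\leftarrow P_k$ with $k\ge1$. Each $P_i$ is a non-collider or the endpoint, so it is outside $K^+$. Thus $P_k$ has a directed path to $A$ avoiding $K$ but is not in $K^+$, which forces $P_k\notin\cl(K)$. Hence $P_k\ne V$, and the walk continues along an edge out of $P_k$. There is also a $K$-open walk from $Y$ to $P_k$, which is $K^+$-open by (a). Joining the two at $P_k$ gives a $K^+$-open walk from $Y$ to $V$. This contradicts $V\in\cl(K)=\cl(K^+)$.

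For the second claim, suppose that $V\in J\setminus\cl(K')$. Some $K'$-open walk leads from $Y$ to $V$. It is not $K$-open, so it visits $K'\setminus K$. Take its segment from the last such visit to $V$, and append a directed path from $V$ to $A$ avoiding $K$. The result is a $K$-open walk from $K'\setminus K$ to $A$, contrary to the definition of an addition.

(c) Let $N$ be the residual of $A$ on $K$ minus its residual on $\cl(K)$. Then $E(AN)=E(N^2)=a(K)-a(\cl K)$. Moreover, $N$ is a linear combination of the residuals on $K$ of the nodes in $\cl(K)\setminus K$. These nodes are d-separated from $O\setminus K$ given $K$, since an open walk to a parent of $Y$ would extend to $Y$. Thus $N$ is uncorrelated with $O$, and we may replace $A$ in $E(AN)$ by its residual on $O$. The Cauchy--Schwarz inequality gives $E(N^2)\le a(O)$.
\end{proof}

\begin{lemma}[Effect of moves]\label{lem:moves}
If $K\leadsto K^*$, then
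\[
b_n(K^*)=b_n(K),\qquad y(K^*)\le y(K),\qquad a(\cl K^*)\le a(K)\le a(K^*).
\]
A deletion leaves $y$ unchanged.
\end{lemma}

\begin{proof}
In a deletion from $K$ to $K'$, the vector $v$ is unchanged and $a$ does not decrease. The change in $u$ is a linear combination of the residual vectors of $K\setminus K'$ on $K'$. By Lemma~\ref{lem:support}, it vanishes in every coordinate with $v_j\neq0$. Hence every $w_j$ is unchanged. In an addition, the same argument with $A$ and $Y$ exchanged shows that $u$ and every $w_j$ are unchanged, and that $y$ does not increase. Finally, Lemma~\ref{lem:closure}(b) gives $a(\cl K^*)\le a(\cl K)\le a(K)$.
\end{proof}

\section*{Appendix 2}

We omit the argument $K$ when it is clear. Let $\tilde A$ and $\tilde Y$ be the residuals of $A$ and $Y^\circ$ on $K$. Independence of the errors gives
\begin{equation}\label{eq:var}
\var(\tilde A\tilde Y)=ay+c^2+\sum_j\kappa_jw_j^2,\qquad\text{so that}\qquad
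R_n=\frac{c^2+n^{-1}\var(\tilde A\tilde Y)}{a^2}.
\end{equation}

\begin{lemma}\label{lem:b}
For every $K$, we have $b_n\ge(n+1-\gamma)c^2-\gamma a(y-\sigma_Y^2)$. In particular, $nR_n\ge(1-\gamma)y/a$.
\end{lemma}

\begin{proof}
Let $w_+$ and $-w_-$ be the sums of the positive and of the negative $w_j$, so that $w_+-w_-=c$. The error of $Y$ has coefficient $0$ in $\tilde A$ and coefficient $\sigma_Y$ in $\tilde Y$. By the Cauchy--Schwarz inequality, $(w_++w_-)^2\le a(y-\sigma_Y^2)$. Hence
\[
\sum_jw_j^2\le w_+^2+w_-^2\le\tfrac12\{a(y-\sigma_Y^2)+c^2\}.
\]
The claim follows because $\kappa_j\ge-2\gamma$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:approx} (Uniform approximation)}

In this proof, $C$ and $\delta$ are positive constants that depend only on $L$ and may change between occurrences. We write $\|\cdot\|_s$ for the $L^s$ norm and $|\cdot|$ for the Euclidean norm. We use the following published results.
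\begin{enumerate}[(F1)]
\item The Marcinkiewicz--Zygmund inequality: for independent centred $N_i$ and $s\ge2$, $\|\sum_iN_i\|_s^2\le C_s\sum_i\|N_i\|_s^2$.
\item The Efron--Stein inequality: if $f$ is a square-integrable function of independent observations and $f_{-i}$ does not depend on the $i$th, then $\var(f)\le\sum_iE(f-f_{-i})^2$ \citep[Section 3.1]{blm2013}.
\item If independent variables have densities bounded by $L$, then every linear combination with a unit coefficient vector has density bounded by $\sqrt2L$ \citep[Theorem 1.2]{rv2015}.
\item Let $W\in\mathbb R^m$ have identity second moment matrix. Suppose that $\pr(|\omega^TW|\le t)\le(C_1t)^\alpha$ for all unit vectors $\omega$ and all $t>0$, where $0<\alpha\le1$. There are positive $C_2,\delta_2$, depending only on $C_1$ and $\alpha$, such that for $n\ge C_2m$ the smallest eigenvalue $\lambda$ of $n^{-1}\sum_iW_iW_i^T$ satisfies $\pr(\lambda\le t)\le(C_2t)^{\delta_2n}$ for $0<t<1$ \citep[Theorem 4]{mourtada2022}.
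\end{enumerate}

\emph{Step 1: standardization.} Put $q=|K|+1$ and
\[
X=\tilde A/a^{1/2},\qquad X'=\tilde Y/y^{1/2},\qquad r=E(XX')=c/(ay)^{1/2},\qquad \eta=X'-rX.
\]
Let $Z=(1,\Gamma\xi)\in\mathbb R^q$, where $\Gamma\xi$ is a whitened version of $K$, so that $\Gamma$ has orthonormal rows. Then $E(X\eta)=0$, $E(ZX)=E(Z\eta)=0$ and $E(\eta^2)\le1$. Bold letters denote vectors of $n$ observations, and $H$ is the hat matrix of $Z$. Partialling out $Z$ gives
\[
\hat\tau_K-\tau=(y/a)^{1/2}(r+T),\qquad T=(g-\Lambda)/\Delta,
\]
where
\[
g=n^{-1}\mathbf X^T\boldsymbol\eta,\qquad\Lambda=n^{-1}\mathbf X^TH\boldsymbol\eta,\qquad\Delta=n^{-1}(\mathbf X^T\mathbf X-\mathbf X^TH\mathbf X).
\]
By (F1), every linear combination of the errors with variance at most one has $L^{12}$ norm at most $C$. Put $m_X=n^{-1}\sum_iZ_iX_i$ and $m_\eta=n^{-1}\sum_iZ_i\eta_i$. Applying (F1) again, coordinate by coordinate, gives
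\begin{equation}\label{eq:mom}
\|g\|_6+\|1-n^{-1}\mathbf X^T\mathbf X\|_6\le Cn^{-1/2},\qquad \big\||m_X|\big\|_6+\big\||m_\eta|\big\|_6\le C(q/n)^{1/2}.
\end{equation}

\emph{Step 2: the smallest eigenvalue.} Let $W=(X,Z)$. For a unit vector $\omega$, write $\omega^TW=\omega_0+s\zeta$, where $\omega_0^2+s^2=1$, $s\ge0$ and $\zeta$ is a linear combination of the errors with variance one. Let $t\le1/8$. If $s\ge t^{1/3}$, then (F3) gives $\pr(|\omega^TW|\le t)\le2\sqrt2Lt^{2/3}$. Otherwise $|\omega_0|-t\ge1/2$, and Chebyshev's inequality gives the bound $4s^2\le4t^{2/3}$. For $t>1/8$ the bound $4t^{2/3}$ is trivial.

Thus (F4) applies with $\alpha=2/3$. For $n\ge Cq$ it gives
\begin{equation}\label{eq:eig}
\|\lambda^{-1}\|_{12}\le C,\qquad\pr(\lambda<\delta)\le e^{-\delta n}.
\end{equation}
Both $\Delta$ and the smallest eigenvalue of $n^{-1}\sum_iZ_iZ_i^T$ are at least $\lambda$. The bounds \eqref{eq:mom} and \eqref{eq:eig} also hold when one observation is left out.

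\emph{Step 3: the bound $\|\Lambda\|_2\le Cq^{1/2}/n$.} Fix $i$ and put
\[
S=\sum_{l\ne i}Z_lZ_l^T,\qquad Q=Z_i^TS^{-1}Z_i,\qquad h=\frac Q{1+Q},\qquad P_X=Z_i^TS^{-1}\sum_{l\neq i}Z_lX_l,
\]
with $P_\eta$ defined likewise. Conditioning on the other observations, and using \eqref{eq:mom}, \eqref{eq:eig} and H\"older's inequality, we obtain
\[
\|P_X\|_4+\|P_\eta\|_4\le C(q/n)^{1/2},\qquad\|h\|_4\le\|Q\|_4\le Cq/n.
\]
Let $f=\mathbf X^TH\boldsymbol\eta$, and let $f_{-i}$ be the same statistic without observation $i$. By the Sherman--Morrison formula, including this observation increases the cross-product of the least squares residuals by $(1-h)(X_i-P_X)(\eta_i-P_\eta)$. Hence
\[
f-f_{-i}=hX_i\eta_i+(1-h)(X_iP_\eta+\eta_iP_X-P_XP_\eta).
\]
This has $L^2$ norm at most $C(q/n)^{1/2}$, so $\var(f)\le Cq$ by (F2).

For the mean, the same formula gives $(H\boldsymbol\eta)_i=P_\eta+h(\eta_i-P_\eta)$. Let $\bar Q$ be the conditional mean of $Q$ given the other observations, and put $\bar h=\bar Q/(1+\bar Q)$. Both $X_iP_\eta$ and $X_i\eta_i$ have conditional mean zero. Therefore
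\[
|E(f)|=n\big|E\{(h-\bar h)X_i(\eta_i-P_\eta)\}\big|\le Cn\|Q-\bar Q\|_2.
\]
For a symmetric matrix $M$ we have $\var(\xi^TM\xi)=2\|M\|_F^2+\sum_j\kappa_jM_{jj}^2\le C\|M\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Split $Q$ into its constant, linear and quadratic parts in $\xi$. As $\Gamma$ has orthonormal rows, the conditional variance of $Q$ is at most $C\|S^{-1}\|_F^2$, whose expectation is at most $Cq/n^2$. Thus $|E(f)|\le Cq^{1/2}$, which completes this step.

\emph{Step 4: conclusion.} We have $T-g=\{g(1-\Delta)-\Lambda\}/\Delta$. On the event $\Omega=\{\lambda\ge\delta\}$,
\[
\Delta\ge\delta,\qquad|1-\Delta|\le|1-n^{-1}\mathbf X^T\mathbf X|+|m_X|^2/\delta.
\]
By \eqref{eq:mom}, Step 3 and H\"older's inequality,
\[
\|(T-g)1_\Omega\|_2\le Cn^{-1/2}(n^{-1/2}+q/n)+Cq^{1/2}/n\le Cq^{1/2}/n.
\]
On the whole sample space, $T^2\le n^{-1}\boldsymbol\eta^T\boldsymbol\eta/\lambda$, so $\|T-g\|_4\le C$. The complement of $\Omega$ therefore contributes at most $Ce^{-\delta n/4}$, and $\|T-g\|_2\le Cq^{1/2}/n$.

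Finally, $r+g=n^{-1}\mathbf X^T\mathbf X'+r(1-n^{-1}\mathbf X^T\mathbf X)$. Put $N=\|n^{-1}\mathbf X^T\mathbf X'\|_2$. By \eqref{eq:var}, $N^2=(a/y)R_n$. We have $N\ge|r|$, and $N^2\ge(1-\gamma)/n$ by Lemma~\ref{lem:b}. Consequently
\[
\big|\|r+T\|_2-N\big|\le C|r|n^{-1/2}+Cq^{1/2}/n\le CN(q/n)^{1/2}.
\]
Since $\MSE(K)=(y/a)\|r+T\|_2^2$, the theorem follows. \qed

\medskip
By Theorem~\ref{thm:approx}, it suffices to prove the inequalities in Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:repair}(i) with $R_n$ in place of $\MSE$ and with $\varepsilon=0$. The condition $\mu<2$ is equivalent to $\gamma>1/2$, and in that case $\rho(\mu)^{-2}=4\gamma(1-\gamma)$.

\subsection*{Proof of Theorem~\ref{thm:upper} (Upper bounds)}

Let $a$, $y$ and $b_n$ refer to $K$, and put
\[
t=a(K^*)/a,\qquad z=1+b_n/(ay),\qquad s=\sigma_Y^2/y.
\]
Then $nR_n(K)=zy/a$. Lemmas~\ref{lem:moves} and \ref{lem:b} give $t\ge1$ and
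\begin{equation}\label{eq:two}
\frac{R_n(K^*)}{R_n(K)}\le\frac{t-1+z}{zt^2},\qquad z\ge1-\gamma+\gamma s.
\end{equation}

(i) If $z\ge1/2$, then $zt^2-(t-1+z)=(t-1)\{z(t+1)-1\}\ge0$, so $R_n(K^*)\le R_n(K)$. This is always the case when $\mu\ge2$, which proves both parts for such $\mu$. Otherwise $1-\gamma\le z<1/2$. The maximum of $(t-1+z)/t^2$ over $t>0$ is $1/\{4(1-z)\}$, so
\[
\frac{R_n(K^*)}{R_n(K)}\le\frac1{4z(1-z)}\le\frac1{4\gamma(1-\gamma)}=\rho(\mu)^2.
\]

(ii) Let $\mu<2$ and $\ell=\min\{R_n(K^*),R_n(O)\}/R_n(K)$. We may assume that $\ell>1$. The first inequality in \eqref{eq:two} gives
\begin{equation}\label{eq:first}
0<z(\ell t^2-1)\le t-1.
\end{equation}
The residual of $Y^\circ$ on $O$ is $\sigma_Y\xi_Y$, so $nR_n(O)=\sigma_Y^2/a(O)$. By Lemmas~\ref{lem:closure}(c) and \ref{lem:moves},
\[
a(O)\ge a(K^*)-a(\cl K^*)\ge(t-1)a.
\]
Thus $\ell z(t-1)\le s$. Combining this with the second inequality in \eqref{eq:two} yields
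\begin{equation}\label{eq:second}
0<1-\gamma\le z\{1-\gamma\ell(t-1)\}.
\end{equation}
Eliminating $z$ from \eqref{eq:first} and \eqref{eq:second} gives $(1-\gamma)(\ell t^2-1)\le(t-1)\{1-\gamma\ell(t-1)\}$. This rearranges to
\[
\ell\le\frac{t-\gamma}{(t-\gamma)^2+\gamma(1-\gamma)}\le\frac1{2\{\gamma(1-\gamma)\}^{1/2}}=\rho(\mu).
\]
The bound on the price follows by taking $K$ to minimize $\MSE$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower} (Lower bounds)}

Let $U_1,U_2,I$ have variance one, set
\[
A=(U_1-U_2)/\sqrt2+\theta I+\sigma_A\xi_A,\qquad Y=\tau A+(U_1+U_2)/\sqrt2+\sigma_Y\xi_Y,
\]
and set all other coefficients to zero. Then $R_n(K)$ depends only on $K\cap\{U_1,U_2,I\}$. Give all errors the same law in $\mathcal F$. Let its kurtosis tend to $\mu$ and let $\sigma_A\to0$. These limits are taken in $R_n$ for fixed $n$, which is legitimate because Theorem~\ref{thm:approx} is uniform.

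For $K=\emptyset$ and $K=\{I\}$, the non-zero $w_j$ are $1/2$ and $-1/2$. Hence $c=0$ and, in the limit, $b_n=-\gamma$. With $t=1+\theta^2$, the limiting values are
\begin{equation}\label{eq:values}
nR_n(\{I\})=1+\sigma_Y^2-\gamma,\qquad
nR_n(\emptyset)=\frac{t(1+\sigma_Y^2)-\gamma}{t^2},\qquad
nR_n(\{U_1,U_2\})=\frac{\sigma_Y^2}{t-1}.
\end{equation}

(i) Take $t=2\gamma>1$ and let $\sigma_Y\to0$. The ratio $R_n(\emptyset)/R_n(\{I\})$ tends to $1/\{4\gamma(1-\gamma)\}$.

(ii) Take
\begin{equation}\label{eq:extremal}
t=\gamma+\{\gamma(1-\gamma)\}^{1/2},\qquad\sigma_Y^2=(t-1)(t-\gamma)/t.
\end{equation}
Since $1/2<\gamma<1$, we have $1<t<3/2$. Substitution in \eqref{eq:values} gives
\[
nR_n(\emptyset)=nR_n(\{U_1,U_2\})=\frac{\{\gamma(1-\gamma)\}^{1/2}}t<1,\qquad nR_n(\{I\})=\frac{2\gamma(1-\gamma)}t.
\]
The ratio of these two values is $\rho(\mu)$. For $\{U_1\}$ and $\{U_2\}$ we have $|c|=1/2$ and $a=1/2+\theta^2\le1$, so $nR_n\ge n/4\ge1$. This covers every set that omits $I$. Figure~\ref{fig:example} is the case $\gamma=0.9$. \qed

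\subsection*{Proof of Theorem~\ref{thm:repair} (Doubled search space)}

(i) Let $K\leadsto K^*\in\cS$, and put $\varphi(x)=y(K^*)/x+b_n(K^*)/x^2$ for $x>0$. The derivative of $\varphi$ has the sign of $-y(K^*)x-2b_n(K^*)$, so it can change sign only from positive to negative. The minimum of $\varphi$ over a closed interval is therefore attained at an endpoint. By Lemma~\ref{lem:moves},
\[
nR_n(K)\ge\varphi\{a(K)\}\ge\min\big[\varphi\{a(\cl K^*)\},\varphi\{a(K^*)\}\big].
\]
Passing from $\cl(K^*)$ to $K^*$ is a deletion, so these two sets have the same $y$ and $b_n$. The right-hand side is thus $n\min\{R_n(\cl K^*),R_n(K^*)\}$.

(ii) Write $O=\{U_1,\dots,U_p\}$, and let $I$ be the further parent of $A$. The family $\cS_0$ consists of all subsets of $O$. We show that $\cS$ must contain every $K\subseteq O$, and also $K\cup\{I\}$ whenever $|O\setminus K|\ge2$. These are $2^{p+1}-p-1$ sets. For each of them, it suffices to give a fixed model in which the ratio of any other set's $R_n$ to its own has a limit in $(1,\infty]$.

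Give all errors one law in $\mathcal F$ with kurtosis below $2$, and let $\gamma>1/2$ now refer to this law. Let the covariates have variance one and put
\[
A=\sum_j\alpha_jU_j+\theta I+\sigma_A\xi_A,\qquad Y^\circ=\sum_j\beta_jU_j+\sigma_Y\xi_Y.
\]
For any adjustment set, $c$ is the sum of $\alpha_j\beta_j$ over the omitted confounders. If $c\ne0$, then $R_n$ is bounded away from zero, whereas if $c=0$, then $nR_n$ is constant. So only sets with $c=0$ compete. Fix $K\subseteq O$ and set $\alpha_j=\beta_j=1$ for $U_j\in K$.

Suppose that $|O\setminus K|\le1$. Give the omitted confounder, if there is one, $\alpha_j=1$ and $\beta_j=0$, and take $\theta=1$. The sets with $c=0$ are the supersets of $K$. All of them have $b_n=0$ and $y=\sigma_Y^2$, and $K$ has strictly the largest $a$. Hence $K$ wins.

Suppose that $O\setminus K$ consists of $U_1,U_2$ and $m\ge0$ further confounders. Give the latter $\alpha_j=\beta_j=\delta>0$ with $m\delta^2<1/2$, and set
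\[
\alpha_1=\beta_1=\beta_2=2^{-1/2},\qquad\alpha_2=-2^{1/2}(1/2+m\delta^2).
\]
The only non-empty set of confounders over which $\alpha_j\beta_j$ sums to zero is $O\setminus K$. The competitors are therefore $K\cup\{I\}$, $K$, $O$ and $O\cup\{I\}$. As $\delta,\sigma_A\to0$, their values of $nR_n$ tend to the three values in \eqref{eq:values} and to infinity, respectively. With the parameters \eqref{eq:extremal}, the first value is strictly the smallest. With $t=2$ and $\sigma_Y^2=3$, the three values are $4-\gamma$, $2-\gamma/4$ and $3$, and the second is strictly the smallest. Fixing sufficiently small $\delta$ and $\sigma_A$ completes the proof. \qed

\section*{Appendix 3}

\subsection*{Proof of Proposition~\ref{prop:coins} (Binary confounders)}

Put $\sigma=n^{-1/2}$, $X=(U_1-U_2)/\sqrt2+\sigma\xi_A$ and $X'=Y^\circ=(U_1+U_2)/\sqrt2+\sigma\xi_Y$. Let $H$ be the hat matrix of the intercept and $I$. Then
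\[
\hat\tau_{\{I\}}-\tau=\frac{\mathbf X^T\mathbf X'-\mathbf X^TH\mathbf X'}{D},\qquad D=\mathbf X^T\mathbf X-|H\mathbf X|^2.
\]
Since $U_1^2=U_2^2$, the product $XX'$ is centred and has $L^4$ norm $O(\sigma)$. By (F1), $\|\mathbf X^T\mathbf X'\|_4=O(1)$. The projection $H$ has rank two and is independent of $(\mathbf X,\mathbf X')$. By (F1) again, $|H\mathbf X|$ and $|H\mathbf X'|$ have bounded moments of every order. The numerator is therefore bounded in $L^4$.

These moment bounds, together with (F1) applied to $\mathbf X^T\mathbf X$, give $\pr(D<n/2)=O(n^{-8})$. Given the covariates, $D/\sigma^2$ is non-central chi-squared with $n-2$ degrees of freedom, so it is stochastically at least as large as the central law. Hence $E\{(n/D)^8\}=O(\sigma^{-16})=O(n^8)$. The Cauchy--Schwarz inequality gives $E\{(n/D)^4\}=O(1)$, and we conclude that $\MSE(\{I\})=O(n^{-2})$.

It remains to bound the four sets that omit $I$ from below. For $K=\emptyset$, the numerator of $\hat\tau_K-\tau$ is $\theta\sum_iI_iX_i'+O_P(1)$ and the denominator is $n\{1+o_P(1)\}$. Thus $n^{3/4}(\hat\tau_\emptyset-\tau)$ converges in law to a standard Gaussian, and Fatou's lemma gives $\liminf n^{3/2}\MSE(\emptyset)\ge1$. For $\{U_1\}$ and $\{U_2\}$, the error $\hat\tau_K-\tau$ converges in probability to $-1$ and $1$, respectively. Finally, let $\mathrm{RSS}$ be the residual sum of squares of $A$ on the intercept and $O$. By Jensen's inequality,
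\[
\MSE(O)=\sigma^2E(1/\mathrm{RSS})\ge\frac{\sigma^2}{n(\theta^2+\sigma^2)}\ge\tfrac12n^{-3/2}.
\]
Each of the four mean squared errors is therefore at least a constant multiple of $n^{-3/2}$ for large $n$. \qed

\end{document}
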